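# A Short Proof That Empirical Bayesian Source Imaging Prunes Covariance Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical Bayesian methods for MEG/EEG source imaging fit a nonnegative combination of many covariance components to the data. Wipf and Nagarajan's pruning theorem states that, under concave, non-decreasing hyperparameter penalties, each local minimum of the resulting cost can be achieved with at most $rd_b$ components, where $r$ is the rank of the data and $d_b$ is the number of sensors. The established argument passes through the theory of concave minimization over polytopes. This paper gives a self-contained proof that avoids that theory. Components are first removed by linear algebra, without regard to the cost, and local minimality is then tested at just two points. The same proof shows that pruning preserves the entire model covariance, and it lowers the bound to $rd_b-r(r-1)/2$, which is optimal.

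## I. Introduction

In magnetoencephalography (MEG) and electroencephalography (EEG), data $B\in\mathbb{R}^{d_b\times n}$ from $d_b$ sensors at $n$ time points are modeled as

$$B=LS+\mathcal{E}, \tag{1}$$

where $L$ is a known lead-field matrix, $S$ holds the source currents, and $\mathcal{E}$ is noise. Candidate sources far outnumber sensors, so a prior on $S$ is needed. The empirical Bayesian approach, called $\gamma$-MAP in [5], builds a Gaussian prior from a large set of covariance components and learns their weights from $B$. As in sparse Bayesian learning [4], most weights end up at zero. The basic guarantee of this behavior is the pruning theorem of Wipf and Nagarajan [5, Theorem 1] (see also [6]), which is our subject.

For its proof, [5] refers to an extension of an argument of Wipf and Rao [7, Theorem 2], the simplest earlier proof we know. That argument has four parts:

1. Fixing the product of the inverse model covariance and the data defines a polytope on which the data fit is constant.
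2. The log-determinant is concave, so the cost is concave on this polytope.
3. A concave function on a bounded polytope attains its minimum at an extreme point [2].
4. Extreme points are basic feasible solutions, and hence sparse [2].

Related results have been obtained for other hyperpriors [10], Gaussian process kernels [11], and temporally correlated sources [12]. A second route converts the cost into a concave penalty on the source magnitudes [8], [9]. It requires a duality theory and is formulated for one measurement vector and rank-one components.

We keep the linear constraint in the first part, which is Wipf and Rao's idea, but never minimize over the polytope. The simplification is that *any* feasible point using only already active components will do. The line from such a point to the local minimizer can be continued slightly beyond the minimizer. Comparing costs on the two sides then forces the two model covariances to coincide. We therefore need no extreme points, no boundedness, and no concavity theorem for matrices. We also avoid passing from global minima, which the third part concerns, to local ones. That passage is delicate for general hyperpriors.

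Section II specifies the model. Section III proves the theorem and examines what it says about minimizers. Section IV applies the argument to source-space MAP estimation, and Section V summarizes. Appendix A shows that the new bound is attained.

## II. The Covariance Component Model

Let the noise covariance $\Sigma_\epsilon$ and the components $C_1,\ldots,C_{d_\gamma}$ be symmetric and positive semi-definite. The case $\Sigma_\epsilon=0$ is allowed. Put $K_i\triangleq LC_iL^T$. Hyperparameters $\gamma\ge 0$ define the model covariance

$$\Sigma_b(\gamma)\triangleq\Sigma_\epsilon+\sum_i\gamma_iK_i, \tag{2}$$

and the $\gamma$-MAP cost [5, Eq. (18)] is

$$\mathcal{L}(\gamma)\triangleq\frac1n\operatorname{trace}\left[B^T\Sigma_b(\gamma)^{-1}B\right]+\log|\Sigma_b(\gamma)|+F(\gamma),\qquad F(\gamma)\triangleq\frac1n\sum_if_i(\gamma_i). \tag{3}$$

The first term is the data fit. The functions $f_i:[0,\infty)\to\mathbb{R}$ come from the hyperprior and need not be differentiable. The domain of $\mathcal{L}$ consists of all $\gamma\ge0$ with $\Sigma_b(\gamma)$ positive definite. Singular covariances are treated in Section III-C. Components with $K_i=0$ are invisible to the sensors, and we take them to have been discarded.¹

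Component $i$ is *active* in $\gamma$ if $\gamma_i>0$. We write $\operatorname{supp}\gamma$ for the set of active indices and $\|\gamma\|_0$ for their number. Finally, let

$$r\triangleq\operatorname{rank}(B),\qquad m\triangleq rd_b-\frac{r(r-1)}2\le rd_b\le d_b^2. \tag{4}$$

¹ This convention is used only for the last sentence of Theorem 1, in the case where every component is pruned. Some such convention is necessary. If all $K_i=0$ and $f_i(x)=\min(x,1)$, then $(2,\ldots,2)$ is a local minimizer whose cost is attained by no vector with a zero entry.

## III. Analysis of $\gamma$-MAP

### A. The Pruning Theorem

**Theorem 1:** Let each $f_i$ be concave, and let $\gamma$ be a local minimizer of $\mathcal{L}$. Then there is an $\eta\ge0$ with $\operatorname{supp}\eta\subseteq\operatorname{supp}\gamma$ such that

$$\|\eta\|_0\le m,\qquad\Sigma_b(\eta)=\Sigma_b(\gamma),\qquad\mathcal{L}(\eta)\le\mathcal{L}(\gamma). \tag{5}$$

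If the $f_i$ are also non-decreasing, then $\mathcal{L}(s\eta)=\mathcal{L}(\gamma)$ for some $s\ge1$.

Since $\|s\eta\|_0\le m\le rd_b$, this contains [5, Theorem 1].

*Proof:* Write $\Sigma=\Sigma_b(\gamma)$ and $U=\Sigma^{-1}B$.

*Step 1: Prune.* Among all $\eta\ge0$ satisfying

$$\operatorname{supp}\eta\subseteq\operatorname{supp}\gamma,\qquad\Sigma_b(\eta)U=B, \tag{6}$$

of which $\gamma$ is one, choose one with the fewest nonzero entries. The matrices $K_iU$ with $\eta_i>0$ are linearly independent. Otherwise there would be a relation $\sum_iv_iK_iU=0$ among them with some $v_i>0$, and subtracting $(\min_{v_i>0}\eta_i/v_i)\,v$ from $\eta$ would remove another entry.

Take an orthonormal basis whose first $r$ vectors span the range of $U$. In this basis, $KU$ depends linearly on the first $r$ columns of $K$ alone. For symmetric $K$, these columns have $m$ free entries. Hence $\|\eta\|_0\le m$.

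*Step 2: Compare two points.* Put $H=\Sigma_b(\eta)-\Sigma$ and $\gamma^\pm=\gamma\pm t(\eta-\gamma)$. Because $\operatorname{supp}\eta\subseteq\operatorname{supp}\gamma$, we can fix $t\in(0,1)$ so small that both points lie in the domain and cost at least $\mathcal{L}(\gamma)$. Their covariances are $\Sigma\pm tH$. By (6) we have $HU=0$, so $(\Sigma\pm tH)^{-1}B=U$ and the data fit is unchanged. If $\lambda_j$ are the eigenvalues of the symmetric matrix $\Sigma^{-1/2}H\Sigma^{-1/2}$, then

$$0\le\mathcal{L}(\gamma^\pm)-\mathcal{L}(\gamma)=\sum_j\log(1\pm t\lambda_j)+F(\gamma^\pm)-F(\gamma). \tag{7}$$

Concavity gives $F(\gamma^+)+F(\gamma^-)\le2F(\gamma)$, so adding the two inequalities yields

$$0\le\sum_j\log(1-t^2\lambda_j^2).$$

Thus every $\lambda_j$ vanishes, and $H=0$. Now (7) reads $F(\gamma^\pm)\ge F(\gamma)$, and concavity forces

$$F(\gamma^+)=F(\gamma^-)=F(\gamma). \tag{8}$$

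Since $F(\gamma^+)\ge(1-t)F(\gamma)+tF(\eta)$, we get $F(\eta)\le F(\gamma)$. This proves (5).

For the last sentence, if $\eta=0$ then $\sum_i\gamma_iK_i=0$, so $\gamma=0$ and $s=1$ works. Otherwise $\mathcal{L}(s\eta)$ is continuous for $s\ge1$. It tends to infinity, because the determinant does while the other two terms are bounded below. It therefore takes the value $\mathcal{L}(\gamma)$. ∎

Step 1 is the usual proof of Carathéodory's theorem [1] for cones, written out in full. Counting the free entries of a symmetric matrix is familiar from rank bounds in semidefinite programming [3].

### B. Sparsity of the Minimizers Themselves

For the usual hyperpriors, no rescaling is needed and $\eta$ is again a local minimizer. Often it is $\gamma$ itself.

**Corollary 1:** Let $\gamma$ and $\eta$ be as in the proof of Theorem 1.

(i) If each $f_i$ is affine or strictly concave, then $\eta$ is a local minimizer with $\mathcal{L}(\eta)=\mathcal{L}(\gamma)$. This includes the flat hyperprior $f_i=0$.

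(ii) If $\gamma$ is a strict local minimizer, or all $f_i$ are strictly concave, or the $K_i$ active in $\gamma$ are linearly independent, then $\eta=\gamma$, and so $\|\gamma\|_0\le m$.

*Proof:* By (8), the midpoint inequality for each $f_i$ is an equality. Hence $\eta_i=\gamma_i$ whenever $f_i$ is strictly concave. Also $H=0$, and $\mathcal{L}(\gamma^\pm)=\mathcal{L}(\gamma)$ for all small $t$. These three facts give the three cases of (ii).

In (i), $\eta$ and $\gamma$ differ only in coordinates where $f_i$ is affine. Thus $F(\eta+w)-F(\gamma+w)$, wherever defined, equals the constant $[F(\gamma^+)-F(\gamma)]/t=0$. If $w$ is small and $\eta+w\ge0$, then $\gamma+w\ge0$ by the inclusion of supports. Therefore

$$\mathcal{L}(\eta+w)=\mathcal{L}(\gamma+w)\ge\mathcal{L}(\gamma)=\mathcal{L}(\eta).\qquad∎$$

Neither conclusion holds for all concave, non-decreasing $f_i$. Take $d_b=n=1$, $\Sigma_\epsilon=K_1=K_2=1$ and $B^2=7$, so that $m=rd_b=1$ and

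$$\mathcal{L}(\gamma)=\frac7\sigma+\log\sigma+f_1(\gamma_1)+f_2(\gamma_2),\qquad\sigma=1+\gamma_1+\gamma_2.$$

With $f_i=0$, the point $(3,3)$ is a global minimizer with two active components. With $f_i(x)=\min(x,1)$, it is a local minimizer of cost $3+\log7$. Along either axis, the cost then strictly decreases on $[0,6]$ and strictly increases afterwards. The only possible sparse local minimizers are thus $(6,0)$ and $(0,6)$, and both cost $2+\log7$.

In full generality, then, [5, Theorem 1] has to be read as a statement about attaining the locally minimal value, as in Theorem 1 above.

### C. Singular Model Covariances

If $\Sigma_\epsilon$ is singular, $\Sigma_b(\gamma)$ may be singular too. The cost at such a point is naturally defined by adding $\delta I$ to $\Sigma_\epsilon$ and letting $\delta\downarrow0$. The limit is $-\infty$ if the columns of $B$ lie in the range of $\Sigma_b(\gamma)$, and $+\infty$ otherwise.

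Step 1 alone handles the minima of value $-\infty$. Apply it with $U=\Sigma_b(\gamma)^\dagger B$, where $\dagger$ denotes the pseudo-inverse. This gives an $\eta$ satisfying (6) with $\|\eta\|_0\le m$. A null vector of $\Sigma_b(\gamma)$ is annihilated by $\Sigma_\epsilon$ and by every active $K_i$, so $\Sigma_b(\eta)$ is singular. By (6), its range contains the columns of $B$. Hence $\mathcal{L}(\eta)=-\infty$ as well.

## IV. Analysis of $S$-MAP

The companion bound for source-space MAP estimation [5, Theorem 5] concerns the cost

$$\mathcal{L}_p(\gamma)=\frac1n\operatorname{trace}\left[B^T\Sigma_b(\gamma)^{-1}B\right]+F_p(\gamma),\qquad F_p(\gamma)=\sum_ic_i\gamma_i^{p/(2-p)}, \tag{9}$$

where $0<p\le1$, the $c_i$ are positive constants, and $\Sigma_\epsilon$ is positive definite.

Given a local minimizer $\gamma$, construct $\eta$ by Step 1. Inequality (7) holds for $F_p$ with the logarithms deleted, so (8) follows at once. For $p<1$, strict concavity gives $\eta=\gamma$. For $p=1$, linearity gives $F_p(\eta)=F_p(\gamma)$, and the data fits agree by (6). In both cases $\mathcal{L}_p(\eta)=\mathcal{L}_p(\gamma)$ and $\|\eta\|_0\le m$.

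## V. Discussion

The pruning theorem reduces to a dimension count and the scalar inequality $(1+x)(1-x)<1$ for $x\ne0$. The proof also yields the following:

- Pruning a $\gamma$-MAP local minimizer preserves the model covariance, and hence the marginal likelihood. The source estimate may change if different combinations of components look identical at the sensors.
- Conclusion (5) uses only the concavity of $F$. The penalty need not be smooth, monotone, or separable.
- For full-rank data, the bound drops from $d_b^2$ to $d_b(d_b+1)/2$.
- No smaller bound in terms of $r$ and $d_b$ holds for general components, even with a flat hyperprior (Appendix A).

## Appendix A: Optimality of the Bound

**Theorem 2:** For all $1\le r\le d_b$, there is a model with $\operatorname{rank}(B)=r$, $f_i=0$ and positive definite $\Sigma_\epsilon$ that has a strict local minimizer with exactly $m$ active components. No other hyperparameter vector gives the same model covariance.

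*Proof:* Write $C_b=BB^T/n$ and $J(\Sigma)=\operatorname{trace}[C_b\Sigma^{-1}]+\log|\Sigma|$. For small symmetric $H$,

$$J(I+H)=J(I)+\operatorname{trace}[(I-C_b)H]+\operatorname{trace}\left[(C_b-\tfrac12I)H^2\right]+O(\|H\|_{\mathcal F}^3). \tag{10}$$

We first find an $m$-dimensional space $V$ of symmetric matrices, containing a positive definite matrix, on which the linear term vanishes and the quadratic term is positive definite.

If $r=d_b$, choose $B$ with $C_b=I$ and let $V$ consist of all symmetric matrices. If $r<d_b$, choose $B$ with $C_b=\operatorname{diag}[(1+1/r)I_r,\,0]$ and let $V$ consist of the matrices

$$H=\begin{bmatrix}A&X^T\\X&Y\end{bmatrix},\qquad Y=\frac{\operatorname{trace}A}{r(d_b-r)}\,I_{d_b-r},$$

with $A\in\mathbb{R}^{r\times r}$ symmetric and $X$ arbitrary. This space has dimension $m$, and $A=I$, $X=0$ gives a positive definite member. The linear term in (10) is $-\operatorname{trace}[A]/r+\operatorname{trace}[Y]=0$. By Cauchy–Schwarz, $\|Y\|_{\mathcal F}\le\|A\|_{\mathcal F}$, so the quadratic term satisfies

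$$\left(\tfrac12+\tfrac1r\right)\|A\|_{\mathcal F}^2+\tfrac1r\|X\|_{\mathcal F}^2-\tfrac12\|Y\|_{\mathcal F}^2\ \ge\ \tfrac1r\left(\|A\|_{\mathcal F}^2+\|X\|_{\mathcal F}^2\right).$$

In both cases the positive definite members of $V$ form a nonempty open subset of $V$, so they include a basis $K_1,\ldots,K_m$. Scale this basis so that $\Sigma_\epsilon\triangleq I-\sum_iK_i$ is positive definite, and take $L=I$ and $C_i=K_i$. The map $\gamma\mapsto\Sigma_b(\gamma)-I$ is an affine bijection from $\mathbb{R}^m$ to $V$ that sends $(1,\ldots,1)$ to $0$. By (10), this point is a strict local minimizer. ∎
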